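# Polynomial-Factor Inapproximability of Nonconvex Tensor Robust PCA with Prescribed ℓ_p Weights

Claude

*Autonomous unpublished manuscript*

**Abstract** Li, Li, Chen and Xiao proposed a model for tensor robust principal component analysis that combines an $e^\gamma$-type rank surrogate with a weighted $\ell_p$-norm. Their convergence analysis concerns stationary points. We show that, when the weight tensor is part of the input, such a guarantee cannot be strengthened to approximate global optimality in polynomial time unless P = NP. There is an absolute constant $c>0$ such that, for all fixed shape parameters, the optimal value is NP-hard to approximate within a factor $N^c$ on $N\times N\times N$ tensors with entries of polynomial bit length. This holds with the standard regularization parameter, and even when the low rank part has tubal rank one and the weights come from an accurate estimate of the outliers. The result extends to all nonzero bounded nondecreasing surrogates and to logarithmic ones. We also prove that it is NP-hard to distinguish partially specified $0/1$ tensors having a completion of tubal rank one from those whose completions all have average rank at least $N^c$.

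**Keywords** Tensor robust principal component analysis · Tubal rank · Weighted $\ell_p$-norm · Tensor completion · Hardness of approximation

**Mathematics Subject Classification** 15A69 · 68Q17 · 90C26

## 1 Introduction

Color images, videos and medical scans are naturally stored as third-order tensors. Tensor robust principal component analysis (TRPCA) splits such a tensor $\mathcal X\in\mathbb R^{N_1\times N_2\times N_3}$ into a low rank part $\mathcal L$ and a sparse part $\mathcal E$. Using the tensor singular value decomposition (t-SVD) [9], Lu et al. [11] gave a convex model for this task. To reduce its bias, Li, Li, Chen and Xiao [10] proposed the model

$$\min_{\mathcal L+\mathcal E=\mathcal X}\ \frac1{N_3}\sum_{k}\sum_i\phi\big(\sigma_i(\hat{\mathbf L}_k)\big)+\lambda\sum_{i,j,k}\big(\mathcal W_{ijk}|\mathcal E_{ijk}|\big)^p,\qquad \mathcal W_{ijk}=\frac1{|\mathcal E^0_{ijk}|+\epsilon}. \tag{1.1}$$

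Here $\hat{\mathbf L}_k$ are the Fourier slices of $\mathcal L$, $\phi(x)=e^\gamma x/(\gamma+x)$, and $\mathcal E^0$ is the current estimate of the outliers.

The convergence theorems of [10] concern KKT points, whereas the motivation for (1.1) concerns its minimizers. It is therefore natural to ask whether an efficient algorithm can come close to the minimum, at least once reweighting has located the outliers.

Earlier hardness results leave room for such an algorithm. Minimization with concave sparse penalties is strongly NP-hard [3,4], but those reductions choose a design matrix, and (1.1) has none. Robust PCA is NP-hard to solve exactly [5]. With very unequal weights, (1.1) becomes a completion problem. Matrix completion is NP-hard for rank three [14]. Hardness with a relaxed rank was studied in [7], and arbitrarily large constant factors were obtained for several variants in [1,2]. We know of no polynomial-factor NP-hardness result for low rank completion of real matrices or of tensors under the t-SVD. For matrices, the existence of a rank-one completion can be decided in polynomial time.

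Our contributions are the following.

(a) We prove that (1.1), with $\mathcal E^0$ given as input, is NP-hard to approximate within $N^c$ on $N\times N\times N$ tensors whose entries have polynomial bit length (Theorem 2). The parameters $\gamma,p,\epsilon$ are arbitrary and fixed, and $\lambda=1/N$ is the standard value from [11].

(b) We prove a gap of $1$ versus $N^c$ for low-tubal-rank completion with $0/1$ data (Corollary 1). Every completion has tubal rank at most $N$, so only the value of the exponent can be improved.

(c) We give a way to impose linear relations on a low rank matrix by prescribing individual entries of a tensor. The reduction tolerates errors of size $2^{-\mathrm{poly}(N)}$, which allows it to reach smooth surrogates.

Encoding a witness by the powers of one polynomial, and decoding through Hankel matrices, is an idea that we recall from the recent work on the closest vector problem [13]. No result of that work is used. We also use the classical choice of pivots of maximal volume [6].

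Section 2 fixes the notation. Section 3 presents the construction, and Sect. 4 proves the lower bounds. Section 5 discusses their scope.

## 2 Preliminaries

### 2.1 Notation

For a polynomial $f$ in one or two variables, $\|f\|$ is the sum of the moduli of its coefficients. The integer $m$ is a size parameter and is assumed sufficiently large. We write $\mathrm{poly}(m)$ for a quantity at most $m^C$, with $C$ an absolute constant.

Given $B\ge2$, the notation $u\lesssim v$ means $u\le B^{\mathrm{poly}(m)}v$. The hidden exponent never depends on $B$ or on the precision parameters $\rho,\eta,\theta$ used below.

**Lemma 1** *Let $f,g$ be univariate complex polynomials of degree $\mathrm{poly}(m)$.*

(i) *We have $\|f\|\|g\|\lesssim\|fg\|\le\|f\|\|g\|$.*

(ii) *Suppose that the first $r$ Taylor coefficients of $f$ at each of $k$ distinct integers of modulus $\mathrm{poly}(m)$ have modulus at most $\vartheta$, where $\deg f<kr\le\mathrm{poly}(m)$. Then $\|f\|\lesssim\vartheta$.*

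(iii) *If $|f|\le\vartheta$ at more than $\deg f$ of the $N$-th roots of unity, where $N\le\mathrm{poly}(m)$, then $\|f\|\lesssim\vartheta$.*

*Proof* The Mahler measure is multiplicative and lies between $2^{-\deg f}\|f\|$ and $\|f\|$ [12]. This gives (i). The Hermite interpolation matrix in (ii) is nonsingular, with integer entries of modulus at most $2^{\mathrm{poly}(m)}$, so Cramer's rule applies. Part (iii) follows from Lagrange's formula, since the nodes are at least $1/N$ apart. □

### 2.2 Review of the t-SVD

A tensor $\mathcal Y$ with frontal slices $\mathbf Y_0,\dots,\mathbf Y_{N_3-1}$ is identified with the polynomial matrix $\mathbf Y(w)=\sum_k\mathbf Y_kw^k$. Its Fourier slices $\hat{\mathbf Y}_k$ are the values of $\mathbf Y(w)$ at the $N_3$-th roots of unity. The *tubal rank* is the maximum of their ranks, and the *average rank* is the mean [11].

**Remark 1** As $\gamma\to0$, the first term of (1.1) tends to the average rank. Property 2 of [10] names the tubal rank as this limit, but the two differ: for the all-ones tensor they are $1/N_3$ and $1$. Our lower bounds hold for both.

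## 3 The Hard Instances

### 3.1 Motivation

We reduce from Vertex Cover, which is NP-complete [8]. After adding isolated vertices, we may assume that the graph has vertex set $\{1,\dots,m\}$ and at most $m$ edges. The question is whether it has a cover of size $d$, where $1\le d<m$.

- **Motivation for the low rank part:** A cover $C$ of size $d$ gives the polynomial $Q(z)=\prod_{a\in C}(z-a)$. The powers of $Q$ form a Hankel matrix of rank one. For each edge, there is an endpoint $a$ such that $(z-a)^j$ divides $Q^j$ for all $j$. We shall see that these conditions cannot be imitated in rank $m$ unless a cover exists.

- **Motivation for the weighted term:** Weights can fix individual entries, but they cannot directly tie two entries together. A coefficient of a product of polynomials, however, is a sum of several products. By choosing which exponents collide, we can make one tensor entry express a linear relation.

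### 3.2 The Proposed Construction

**Step 1: A system of equations.** Put

$$\ell=m^8,\qquad T=m^{11},\qquad \Theta=\{m+1,\dots,m+3m^9+1\}.$$

A *block* is a matrix with rows $x\in\{-T,\dots,T\}$ and columns $y\in\{0,\dots,m\}$. Its entry $(x,y)$ has *level* $x+y$.

For $0\le j\le3\ell$, introduce an unknown polynomial $\mu_j(z)$ of degree at most $dj$. For each edge $e$ and endpoint $a\in e$, introduce also $P_j^{e,a}(z)$ of degree at most $(d-1)j$. Each coefficient of these polynomials is stored in entry $(j,0)$ of a block of its own. For each sequence $f\in\{\mu,P^{e,a}\}$ and each $t\in\Theta$, introduce a further block $M^{f,t}$. We impose

$$M^{f,t}(x,y)=M^{f,t}(x+y,0)\qquad(y\ge1,\ x+y\le T), \tag{3.1}$$

$$M^{f,t}(j,0)=f_j(t)\qquad(0\le j\le3\ell), \tag{3.2}$$

$$\mu_0=1,\qquad \mu_j=\sum_{a\in e}(z-a)^jP_j^{e,a}\qquad(0\le j\le3\ell,\ e\text{ an edge}). \tag{3.3}$$

Each scalar equation here sets an integer linear form, in entries of one level, equal to $0$ or $1$. Evaluate that form by steps $u+u'=0$ and $u+u'+u''=0$, where the last entry lies at the same level in a new block. Two negations copy an entry, so the summands can be taken from distinct blocks. Repeated doubling produces the integer coefficients. A final equation sets the output entry equal to $0$ or $1$.

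Number all the blocks as $M_1,\dots,M_{s_0}$. We have obtained *elementary equations*

$$\sum_{(s,x,y)\in\tau}M_s(x,y)=b_\tau\in\{0,1\}. \tag{3.4}$$

The sets $\tau$ are distinct, and each consists of at most three positions of one level in distinct blocks. Every solution of (3.1)–(3.3) extends to a solution of (3.4). If (3.4) holds with error at most $\eta$, then (3.1)–(3.3) hold with error at most $2^{\mathrm{poly}(m)}\eta$.

A *test* is one of these sets $\tau$, or any set consisting of a single position.

**Step 2: The exponents.** Let $\mathbf g(s,x)=(x,s,s^2,s^3)$. For each test $\tau=\{(s_l,x_l,y_l)\}_l$ there are $\mathbf v_\tau\in\mathbb Z^4\setminus\{0\}$ and $c_\tau\in\mathbb Z$, of modulus $\mathrm{poly}(m)$, such that for $1\le s\le s_0$ and $|x|\le T$,

$$\langle\mathbf v_\tau,\mathbf g(s,x)\rangle=c_\tau\iff(s,x)=(s_l,x_l)\text{ for some }l. \tag{3.5}$$

Indeed, let $A=\prod_{l<l'}|s_l-s_{l'}|$. Lagrange interpolation gives an integer polynomial $I$ of degree at most two with $I(s_l)=Ax_l$. Use the equation

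$$Ax-I(s)-A'\prod_l(s-s_l)=0,\qquad A'=1+AT+\max_{1\le s\le s_0}|I(s)|.$$

Put $n_0=1+(3m+1)\sum_\tau\|\mathbf v_\tau\|_1$. A *row label* is $\alpha=(s,x,\mathbf i)$ and a *column label* is $\beta=(s,y,\mathbf j)$, where $\mathbf i,\mathbf j\in\{1,\dots,n_0\}^4$. Attach to them the following vectors in $\mathbb Z^{11}$:

$$\alpha\mapsto\big(\mathbf i,\mathbf 0,s,x,\langle\mathbf i,\mathbf g(s,x)\rangle\big),\qquad \beta\mapsto\big(\mathbf 0,\mathbf j,-s,y,-\langle\mathbf j,\mathbf g(s,-y)\rangle\big).$$

Read these vectors as signed digits in a sufficiently large base of size $\mathrm{poly}(m)$, and add a common constant. This gives integers $\bar\alpha,\bar\beta\in[0,D]$ with $D\le\mathrm{poly}(m)$. Two sums $\bar\alpha+\bar\beta$ agree exactly when the corresponding vector sums agree.

For two labels with the same $s$, the vector sum is

$$\big(\mathbf i,\ \mathbf j,\ 0,\ x+y,\ j_1(x+y)+\langle\mathbf i-\mathbf j,\mathbf g(s,x)\rangle\big).$$

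Suppose that $\mathbf i-\mathbf j$ is a nonzero integer multiple of $\mathbf v_\tau$. By (3.5), there is then an integer $\kappa(\tau,\mathbf i,\mathbf j)$ such that

$$\bar\alpha+\bar\beta=\kappa(\tau,\mathbf i,\mathbf j)\iff \alpha=(s,x,\mathbf i),\ \beta=(s,y,\mathbf j)\text{ for some }(s,x,y)\in\tau. \tag{3.6}$$

In particular, this integer determines $\tau$.

**Step 3: The partial tensor.** Put $r_0=m^2(D+1)^2+1$ and $n=r_0^2$. Let $\pi_1<\dots<\pi_n$ be the first $n$ primes exceeding $2D$, and set

$$N=n^2(D+1)^2+4(m+1)D\pi_n.$$

We prescribe entries of an $N\times N\times N$ tensor, written as a polynomial matrix $\mathbf Y(w)$, by three rules.

1. $Y_{kk'}=0$ if $k>n$ or $k'>n$.
2. For $k,k'\le n$, the coefficients of $Y_{kk'}$ vanish outside the exponents $\pi_k\bar\alpha+\pi_{k'}\bar\beta$.
3. For $k\le n$ and each elementary equation $\tau$, the coefficient of $Y_{kk}$ at every exponent $\pi_k\kappa(\tau,\mathbf i,\mathbf j)$ is $b_\tau$.

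Let $\Omega$ be the set of unprescribed positions. Then $|\Omega|\le n^2(D+1)^2\le N$. A *completion* is a real tensor obeying the three rules.

**Lemma 2** *If the graph has a cover of size $d$, there is a completion of tubal rank one whose entries have modulus at most $2^{\mathrm{poly}(m)}$.*

*Proof* Take $\mu_j=Q^j$, with $Q$ as in Sect. 3.1. For each edge $e$, choose an endpoint $a$ in the cover and put $P_j^{e,a}=(Q/(z-a))^j$. Give the other endpoint the zero sequence.

Since $Q(t)\ne0$ for $t\in\Theta$, each $M^{f,t}$ can be taken to be zero or of the form $(\xi^{x+y})$, with $\xi$ a nonzero integer. Every other block needs at most one nonzero entry. Thus (3.4) has a solution $M_s(x,y)=u_{sx}v_{sy}$ with factors of modulus at most $2^{\mathrm{poly}(m)}$. Define

$$u(w)=\sum_{\alpha=(s,x,\mathbf i)}u_{sx}w^{\bar\alpha},\qquad v(w)=\sum_{\beta=(s,y,\mathbf j)}v_{sy}w^{\bar\beta}.$$

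Put $Y_{kk'}(w)=u(w^{\pi_k})v(w^{\pi_{k'}})$ for $k,k'\le n$, and zero elsewhere. Rules 1 and 2 are clear, and rule 3 follows from (3.6). Every Fourier slice has rank at most one. The tensor is nonzero because some $b_\tau$ equals $1$. □

### 3.3 Computational Complexity

The system (3.1)–(3.3) has $\mathrm{poly}(m)$ equations, with coefficients of $\mathrm{poly}(m)$ bits. Hence $s_0$ and the number of tests are $\mathrm{poly}(m)$. The same then holds, in turn, for $n_0,D,n,\pi_n$ and $N$. The partial tensor can therefore be written down in deterministic polynomial time.

## 4 Analysis of the Proposed Construction

We undo the three steps in order. The first lemma shows that a bounded sequence which nearly satisfies a short recurrence is controlled by a few consecutive terms.

**Lemma 3** *Let $V\le\mathrm{poly}(m)$, and let $g_0,\dots,g_V$ be complex numbers of modulus at most $b$. Suppose that $\max_l|c_l|=1$ and $|\sum_{l=0}^mc_lg_{j+l}|\le\vartheta$ for $0\le j\le V-m$. Then, for every $\rho\ge1$ and $0\le j\le V$,*

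$$|g_j|\lesssim\rho^j\Big(\max_{i<m}|g_i|+\vartheta+\rho^{m-V}b\Big).$$

*Proof* Two nonzero terms $|c_l|\varrho^l$ and $|c_{l'}|\varrho^{l'}$ are within a factor $2m$ only when $\log\varrho$ lies in an interval of length at most $2\log(2m)$. Hence there is $\varrho\in[\rho,(2m)^{(m+1)^2}\rho]$ for which one term $|c_l|\varrho^l$ is at least twice the sum of the others. That term is at least $1$.

Let $j$ attain $A=\max_j\varrho^{-j}|g_j|$. If $j<m$, then $A\le\max_{i<m}|g_i|$. If $j>V-m$, then $A\le\rho^{m-V}b$. Otherwise, the recurrence starting at $j-l$ gives

$$|c_l|\varrho^jA\le\vartheta+\tfrac12|c_l|\varrho^jA,$$

so $A\le2\vartheta$. Finally, $|g_i|\le\varrho^iA\lesssim\rho^iA$ for all $i$. □

**Lemma 4** *There is an absolute constant $C_1$ with the following property. If the graph has no cover of size $d$ and $B\ge2$, then no complex blocks of rank at most $m$, with entries of modulus at most $B$, satisfy all equations (3.4) with error at most $B^{-m^{C_1}}$.*

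*Proof* Take $\rho=B^{m^C}$, with $C$ so large that $\rho$ exceeds twice every factor hidden by $\lesssim$ in this proof. Put $\eta=\rho^{-T}$, and suppose that such blocks exist with error at most $\eta$.

A *filter* is a polynomial $h=\sum_lh_l(z)S^l$ in commuting variables $z$ and $S$. It acts on sequences by $(hf)_j=\sum_lh_lf_{j+l}$.

*1) Propagation.* Let $f\in\{\mu,P^{e,a}\}$, and let $h$ have degree at most $\ell$ in each variable. We claim that

$$\|(hf)_j\|\lesssim\rho^j\Big(\max_{0\le i<m}\|(hf)_i\|+\rho^{-T/2}\|h\|\Big)\qquad(0\le j\le2\ell), \tag{4.1}$$

$$\|(hf)_j\|\lesssim\rho^{2\ell}\Big(\max_{0\le i<m}\|(hf)_{\ell+i}\|+\rho^{-T/2}\|h\|\Big)\qquad(0\le j<\ell+m). \tag{4.2}$$

Fix $t\in\Theta$. The $m+1$ columns of $M^{f,t}$ are linearly dependent. By (3.1), the sequence $\xi_j=M^{f,t}(j,0)$ therefore satisfies a recurrence as in Lemma 3, with error $\lesssim\eta$.

Put $g_j=\sum_lh_l(t)\xi_{j+l}$ for $-T\le j\le T-\ell$. Then $|g_j|\lesssim\|h\|$, and $g$ satisfies the same recurrence with error $\lesssim\eta\|h\|$. By (3.2), we also have $|g_j-(hf)_j(t)|\lesssim\eta\|h\|$ for $0\le j\le2\ell$.

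Apply Lemma 3 to $g_0,\dots,g_{T-\ell}$, and to the reversed sequence $g_{\ell+m-1},\dots,g_{-T}$. This bounds $|(hf)_j(t)|$ by the right sides of (4.1) and (4.2). Since $\deg(hf)_j\le3d\ell+\ell<|\Theta|$, Lemma 1(ii) proves the claim.

*2) A filter for each endpoint.* Fix $P=P^{e,a}$ and put $J=m^5$. Form the matrix with $m$ rows whose columns are

$$\rho^{-2j}(P_j,\dots,P_{j+m-1})^\top\qquad(0\le j\le J)$$

and the columns of $\rho^{-T/2}\mathbf I_m$. Choose $m$ columns whose determinant $\Delta$ has maximal norm. Clearly $\Delta\ne0$.

No chosen column has index $j\ge2m$. Otherwise, its cofactors would form a filter $h$, of degree at most $\ell$ in each variable, with $\|(hP)_j\|=\rho^{2j}\|\Delta\|$. Maximality would give

$$\|(hP)_i\|\le\rho^{2i}\|\Delta\|\quad(i<m),\qquad \rho^{-T/2}\|h\|\le m\|\Delta\|.$$

Then (4.1) would yield $\rho^{2j}\lesssim\rho^{j+2m-2}$, which is false.

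Express column $J$ through the chosen columns by Cramer's rule, and multiply by $\rho^{2J}/\|\Delta\|$. We obtain a filter $F=qS^J-\sum_{l<2m}r_lS^l$ with

$$\|q\|=1,\qquad\deg q\le3m^3,\qquad\|r_l\|\le\rho^{2J},\qquad\deg r_l\le2m^6.$$

The contribution of the identity columns gives $\|(FP)_i\|\le\rho^{2J-T/2}$ for $i<m$. By (4.1), $\|(FP)_j\|\lesssim\rho^{3\ell-T/2}$ for $j\le2\ell$. Define

$$G_{e,a}=qS^J-\sum_{l<2m}(z-a)^{J-l}r_lS^l. \tag{4.3}$$

This filter has norm $\lesssim\rho^{2J}$ and degree at most $3m^6$ in $z$. It maps the sequence $(z-a)^jP_j$ to the sequence $(z-a)^{j+J}(FP)_j$.

*3) Extracting a cover.* Put $\delta=\rho^{-m^9}$, and for a filter $H$ let

$$[H]=\max_{0\le j<\ell+m}\|(H\mu)_j\|.$$

Consider products $H$ of $k$ filters $G_{e,a}$, with at most one filter for each edge, such that $[H]\ge\delta^{k+1}$. The empty product qualifies, because $\mu_0$ is close to $1$. Choose such a product with $k$ maximal. Then $k\le m$ and $\|H\|\lesssim\rho^{2m^6}$. The degrees of $H$ in $S$ and $z$ are at most $m^6$ and $3m^7$.

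Every edge $e$ has an endpoint $a$ with

$$[G_{e,a}H]<\delta^{k+2}. \tag{4.4}$$

If $H$ has no factor belonging to $e$, this follows from the maximality of $k$. Otherwise, choose $a$ so that $G_{e,a}H$ contains both filters of $e$. Each of the two summands in (3.3) is nearly annihilated by its own filter. Hence

$$[G_{e,a}H]\lesssim\rho^{4\ell-T/2},$$

which implies (4.4).

The chosen endpoints form a cover, so there are at least $d+1$ of them. Fix a set $C'$ of $d+1$ such endpoints. For each $a\in C'$, fix a filter $G_a=q_aS^J-R_a$ of the form (4.3) that satisfies (4.4). The filter $R_a$ is divisible by $(z-a)^{J-2m}$. Since $m^3J=\ell$, factoring a difference of powers gives

$$q_a^{m^3}S^\ell-R_a^{m^3}=G_a'G_a,\qquad\deg_SG_a'<\ell,\qquad\|G_a'\|\lesssim\rho^{2\ell}.$$

Apply this identity to $H\mu$ at an index $i<m$. By (4.4), the polynomial $q_a^{m^3}(H\mu)_{\ell+i}$ differs from a multiple of $(z-a)^{\ell-2m^4}$ by a polynomial of norm $\lesssim\rho^{2\ell}\delta^{k+2}$.

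Now consider

$$\Pi_i=(H\mu)_{\ell+i}\prod_{a\in C'}q_a^{m^3}.$$

Its first $\ell-2m^4$ Taylor coefficients at each $a\in C'$ are $\lesssim\rho^{2\ell}\delta^{k+2}$. Moreover,

$$\deg\Pi_i\le d(\ell+m+m^6)+3m^7+3m^7<(d+1)(\ell-2m^4).$$

Lemma 1(ii) bounds $\|\Pi_i\|$, and Lemma 1(i) then gives $\|(H\mu)_{\ell+i}\|\lesssim\rho^{2\ell}\delta^{k+2}$ for all $i<m$. By (4.2),

$$\delta^{k+1}\le[H]\lesssim\rho^{4\ell}\delta^{k+2}+\rho^{3\ell-T/2}\le\rho^{-1}\delta^{k+1}.$$

This contradicts the choice of $\rho$. □

We next undo Step 2. For a matrix $\nu$ indexed by row and column labels, write

$$\nu[\kappa]=\sum_{\bar\alpha+\bar\beta=\kappa}\nu_{\alpha\beta}.$$

**Lemma 5** *Let $\nu$ be a complex matrix of rank at most $m$, and let $0\le\eta\le1$. Suppose that $|\nu[\kappa]|\le B$ for all $\kappa$. Suppose also that $|\nu[\kappa(\tau,\mathbf i,\mathbf j)]-b_\tau|\le\eta$ for every elementary equation $\tau$ and every pair $\mathbf i,\mathbf j$ as in (3.6). Then there are blocks of rank at most $m$, with entries of modulus at most $(3m+2)B$, satisfying (3.4) with error at most $(3m+1)\eta$.*

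*Proof* Give each elementary equation the tolerance $\vartheta_\tau=\eta$. For the remaining tests, put $b_\tau=0$ and $\vartheta_\tau=B$. The matrix

$$Z_\tau(\mathbf i,\mathbf j)=\sum_{(s,x,y)\in\tau}\nu_{(s,x,\mathbf i),(s,y,\mathbf j)}-b_\tau$$

has rank at most $3m+1$.

Partition the grid $\{1,\dots,n_0\}^4$ into maximal progressions with difference $\mathbf v_\tau$. Counting their first points shows that there are at most $\|\mathbf v_\tau\|_1n_0^3$ progressions. By (3.6), the off-diagonal entries of $Z_\tau$ within one progression have modulus at most $\vartheta_\tau$.

At most $3m+1$ points of a progression can therefore satisfy $|Z_\tau(\mathbf i,\mathbf i)|>(3m+1)\vartheta_\tau$. Indeed, $3m+2$ such points would give a strictly diagonally dominant, hence nonsingular, submatrix.

By the choice of $n_0$, fewer than $n_0^4$ points are exceptional for some test. Choose any other point $\mathbf i$, and put $M_s(x,y)=\nu_{(s,x,\mathbf i),(s,y,\mathbf i)}$. □

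To undo Step 3, we show that most shifts of a small space of polynomials are independent, with a quantitative bound.

**Lemma 6** *Let $\mathscr V$ be an $r$-dimensional space of complex polynomials of degree at most $E\le\mathrm{poly}(m)$. There is a set $K$ of $r$ integers with the following property. If $0\le g_\kappa\le\mathrm{poly}(m)$ are integers, the sets $K+g_\kappa$ are pairwise disjoint, and $F_\kappa\in\mathscr V$, then*

$$\max_\kappa\|F_\kappa\|\lesssim\Big\|\sum_\kappa w^{g_\kappa}F_\kappa\Big\|.$$

*Proof* Fix a basis of $\mathscr V$. Let $\Delta_K$ be the $r\times r$ minor of its coefficient matrix on the exponent set $K$. The function

$$t\longmapsto\max_{K:\,\Delta_K\ne0}\Big(\log_5|\Delta_K|+t\sum_{j\in K}j\Big)$$

is convex and piecewise affine, with integer slopes in $[0,rE]$. It is therefore affine on some interval $[t-1,t+1]$ with $1\le t\le2rE+1$. A set $K$ attaining the maximum at $t$ attains it throughout this interval.

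For $j\in K$, take the element of $\mathscr V$ with coefficient $1$ at $j$ and $0$ on $K\setminus\{j\}$. Its coefficient $c_{jl}$ at $l\notin K$ is $\pm\Delta_{K\setminus\{j\}\cup\{l\}}/\Delta_K$. Maximality at $t-1$ and $t+1$ gives

$$|c_{jl}|5^{t(l-j)}\le5^{-|l-j|}.$$

Use the weighted norm $\|\sum_lc_lw^l\|_t=\sum_l|c_l|5^{tl}$. Since $\sum_{k\ne0}5^{-|k|}=1/2$, the part of any $F\in\mathscr V$ outside $K$ has at most half the norm of its part on $K$. The shifted parts on $K$ have disjoint supports, so

$$\Big\|\sum_\kappa w^{g_\kappa}F_\kappa\Big\|_t\ge\frac13\sum_\kappa\|w^{g_\kappa}F_\kappa\|_t.$$

For the polynomials involved, the two norms differ by a factor at most $2^{\mathrm{poly}(m)}$. □

**Theorem 1** *There is an absolute constant $C_2$ with the following property. Suppose that the graph has no cover of size $d$. If $B\ge2$ and $\mathcal Y$ is a completion with entries of modulus at most $B$, then*

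$$\sigma_{m+1}(\hat{\mathbf Y}_k)\ge B^{-m^{C_2}}$$

*for at least $N/2$ values of $k$.*

*Proof* Let $\theta=B^{-m^C}$, with $C$ a sufficiently large absolute constant. We first show that some minor of $\mathbf Y(w)$ of order $m+1$ has norm at least $\theta^{m+1}$.

Suppose not. Among square submatrices $\mathbf Y_{IJ}$ of order $r\le m$, choose one maximizing $\theta^{-r}\|\det\mathbf Y_{IJ}\|$. The empty submatrix, with determinant $1$, is allowed. Write $\Delta=\det\mathbf Y_{IJ}$ and $\mathbf A=\operatorname{adj}\mathbf Y_{IJ}$.

Then $\|\Delta\|\ge\theta^r$, and every minor of order $r+1$ has norm at most $\theta\|\Delta\|$. The formula for a bordered determinant gives

$$\|\Delta Y_{kk}-\mathbf Y_{kJ}\mathbf A\mathbf Y_{Ik}\|\le\theta\|\Delta\|\qquad(1\le k\le n). \tag{4.5}$$

Let $\mathscr V$ be spanned by $\Delta$ and the polynomials

$$w^{\pi_j\bar\beta+\pi_i\bar\alpha}A_{ji}\qquad(i\in I,\ j\in J).$$

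Its dimension is at most $r_0$. Take $K$ from Lemma 6.

The sets $\{\pi_kh:0<|h|\le2D\}$, for $k\le n$, are pairwise disjoint because the primes exceed $2D$. There are fewer than $n=r_0^2$ nonzero differences of elements of $K$. We can thus fix $k$ such that the sets $K+\pi_k\kappa$, for $0\le\kappa\le2D$, are pairwise disjoint.

By rule 2, we may write

$$Y_{kk}=\sum_\kappa y_\kappa w^{\pi_k\kappa},\qquad Y_{kj}=\sum_\alpha w^{\pi_k\bar\alpha}U_{\alpha j},\qquad Y_{ik}=\sum_\beta w^{\pi_k\bar\beta}V_{i\beta}.$$

Here $U_{\alpha j}$ is a linear combination of the monomials $w^{\pi_j\bar\beta}$, and $V_{i\beta}$ is a linear combination of the monomials $w^{\pi_i\bar\alpha}$. All entries of $\mathbf{UAV}$ therefore lie in $\mathscr V$. The polynomial in (4.5) equals $\sum_\kappa w^{\pi_k\kappa}F_\kappa$, where

$$F_\kappa=y_\kappa\Delta-(\mathbf{UAV})[\kappa]\in\mathscr V.$$

Lemma 6 gives $\|F_\kappa\|\lesssim\theta\|\Delta\|$ for every $\kappa$.

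Choose $\zeta$ on the unit circle with $|\Delta(\zeta)|\ge\|\Delta\|/(1+\deg\Delta)$, and put

$$\nu=(\mathbf{UAV})(\zeta)/\Delta(\zeta).$$

This matrix has rank at most $m$, and $|\nu[\kappa]-y_\kappa|\lesssim\theta$. By rule 3 and Lemma 5, there are blocks of rank at most $m$, with entries of modulus at most $2(3m+2)B$, satisfying (3.4) with error $\lesssim\theta$. For large $C$, this contradicts Lemma 4.

The required minor thus exists. Its degree is at most $2(m+1)D\pi_n<N/2$. By Lemma 1(iii), its modulus is at least $B^{-\mathrm{poly}(m)}$ at no fewer than $N/2$ of the $N$-th roots of unity. At each of these points, its modulus is at most $\sigma_1^m\sigma_{m+1}$, and $\sigma_1\le N^2B$. The theorem follows. □

Fix an absolute constant $c>0$ such that $N^c\le\sqrt m$ for all large $m$. Every completion is bounded by some $B$, so Lemma 2 and Theorem 1 give the following result.

**Corollary 1** *For $N\times N\times N$ partial tensors with prescribed entries in $\{0,1\}$ and at most $N$ missing entries, it is NP-hard to distinguish the following cases:*

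(i) *some real completion has tubal rank one;*

(ii) *every real completion has average rank, and hence tubal rank, at least $N^c$.*

We now return to (1.1). Call $\phi:[0,\infty)\to[0,\infty)$ *slowly growing* if it is nondecreasing, $\phi(0)=0$, and there are $x_0>1$ and $C_\phi$ such that

$$0<\phi(x^2)\le C_\phi\,\phi(x)\qquad(x\ge x_0). \tag{4.6}$$

Iterating (4.6) shows that $\phi(x)$ is at most a fixed power of $\log x$ for large $x$. The class contains $\log(1+x/\gamma)$ and all nonzero bounded nondecreasing functions vanishing at zero. In particular, it contains the $e^\gamma$-type, Laplace, SCAD and MCP penalties.

**Theorem 2** *Fix a slowly growing $\phi$, an exponent $0<p\le1$ and a rational $\epsilon>0$. From an instance of Vertex Cover, one can compute in polynomial time integer tensors $\mathcal X,\mathcal E^0$ of size $N\times N\times N$ and an integer $\Gamma$ with the following properties. Put $\lambda=1/N$ and $v=\phi(\Gamma^2)+2$.*

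(i) *If a cover of size $d$ exists, then (1.1) has a feasible pair $(\mathcal L,\mathcal E)$ with objective value at most $v$. Moreover, $\mathcal L$ has tubal rank one, $\mathcal E$ has at most $N$ nonzero entries, and $|\mathcal E-\mathcal E^0|\le|\mathcal E^0|/N$ entrywise.*

(ii) *Otherwise, every feasible pair has objective value greater than $N^cv$.*

*In particular, for $\phi(x)=e^\gamma x/(\gamma+x)$ with any fixed $\gamma>0$, approximating the optimal value of (1.1) within a factor $N^c$ is NP-hard.*

*Proof* Let the integer $B_0=2^{\mathrm{poly}(m)}$ be the bound in Lemma 2. Taking $C_2$ to be a positive integer, put

$$B=2^{m+2}NB_0,\qquad\Gamma=B^{4m^{C_2}},\qquad R=NB_0\Gamma.$$

Outside $\Omega$, let $\mathcal X$ be $\Gamma$ times the prescribed tensor, and let $\mathcal E^0=0$. On $\Omega$, let both $\mathcal X$ and $\mathcal E^0$ equal $R$. All these numbers have $\mathrm{poly}(m)$ bits.

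(i) Take $\mathcal L=\Gamma\mathcal Y$, with $\mathcal Y$ from Lemma 2. Then $\mathcal E$ vanishes outside $\Omega$ and differs from $R$ by at most $R/N$ on $\Omega$. The second term of (1.1) is at most $2\lambda|\Omega|\le2$. Each Fourier slice of $\mathcal L$ has at most one nonzero singular value, which is at most $N^2B_0\Gamma\le\Gamma^2$. The first term is therefore at most $\phi(\Gamma^2)$.

(ii) Suppose that a feasible pair has value at most $N^cv$. By (4.6), $v$ is bounded by a fixed power of $m$. Hence, for large $m$,

$$\mathcal W_{ijk}|\mathcal E_{ijk}|\le(N^{1+c}v)^{1/p}\le2^m.$$

It follows that $|\mathcal E_{ijk}|\le2^m\epsilon$ outside $\Omega$, and that $|\mathcal L_{ijk}|\le R+2^m(R+\epsilon)\le B\Gamma$ on $\Omega$.

Let $\mathcal Y$ be the completion that equals $\mathcal L/\Gamma$ on $\Omega$. Its entries have modulus at most $B$. Each Fourier slice of $\mathcal L-\Gamma\mathcal Y$ has spectral norm at most $N^22^m\epsilon$. By Theorem 1 and Weyl's inequality,

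$$\sigma_{m+1}(\hat{\mathbf L}_k)\ge\Gamma^{3/4}-N^22^m\epsilon\ge\Gamma^{1/2}$$

for at least $N/2$ values of $k$. The first term of (1.1) is thus at least

$$\frac{m+1}2\,\phi(\Gamma^{1/2})\ge\frac{m}{2C_\phi^2}\,\phi(\Gamma^2).$$

Since $\phi(\Gamma^2)\ge\phi(x_0^2)>0$, this exceeds $\sqrt m\,v\ge N^cv$ for large $m$. This is a contradiction. □

## 5 Concluding Remarks

Unless P = NP, no polynomial-time method for (1.1) with prescribed weights can guarantee an objective value within a factor $N^c$ of the minimum. This remains true when the weights come from a nearly exact estimate of the outliers. Changing $p$, or replacing the $e^\gamma$-type function by another bounded or logarithmic surrogate, leaves the gap in place. The case $p=1$ shows that the rank surrogate alone causes the difficulty.

The result has three limitations. The exponent $c$ is small, and we have not optimized it. Theorem 2 uses data of exponentially large dynamic range, so it does not establish strong NP-hardness for the smooth model, although Corollary 1 needs only $0/1$ data. Finally, the weights are part of the input. We do not know whether a polynomial gap holds for uniform weights, or for the weights that the algorithm of [10] generates from its zero initialization.

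## References

1. Chawin, D., Haviv, I.: Improved NP-hardness of approximation for orthogonality dimension and minrank. SIAM J. Discrete Math. **37**(4) (2023)
2. Chawin, D., Haviv, I.: New hardness results for low-rank matrix completion. In: Mathematical Foundations of Computer Science (2025)
3. Chen, Y., Ge, D., Wang, M., Wang, Z., Ye, Y., Yin, H.: Strong NP-hardness for sparse optimization with concave penalty functions. In: International Conference on Machine Learning, PMLR 70 (2017)
4. Ge, D., Jiang, X., Ye, Y.: A note on the complexity of $L_p$ minimization. Math. Program. **129**, 285–299 (2011)
5. Gillis, N., Vavasis, S.A.: On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. Math. Oper. Res. **43**(4), 1072–1084 (2018)
6. Goreinov, S.A., Tyrtyshnikov, E.E.: The maximal-volume concept in approximation by low-rank matrices. Contemp. Math. **280**, 47–51 (2001)
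7. Hardt, M., Meka, R., Raghavendra, P., Weitz, B.: Computational limits for matrix completion. In: Conference on Learning Theory (2014)
8. Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations, pp. 85–103. Plenum, New York (1972)
9. Kilmer, M.E., Martin, C.D.: Factorization strategies for third-order tensors. Linear Algebra Appl. **435**(3), 641–658 (2011)
10. Li, M., Li, W., Chen, Y., Xiao, M.: The nonconvex tensor robust principal component analysis approximation model via the weighted $\ell_p$-norm regularization. J. Sci. Comput. **89**, 67 (2021)
11. Lu, C., Feng, J., Chen, Y., Liu, W., Lin, Z., Yan, S.: Tensor robust principal component analysis with a new tensor nuclear norm. IEEE Trans. Pattern Anal. Mach. Intell. **42**(4), 925–938 (2020)
12. Mahler, K.: An application of Jensen's formula to polynomials. Mathematika **7**, 98–100 (1960)
13. OpenAI: Ten advances in mathematics and theoretical computer science, chapter on the closest vector problem. Preprint (2026). Cited from memory
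14. Peeters, R.: Orthogonal representations over finite fields and the chromatic number of graphs. Combinatorica **16**(3), 417–431 (1996)
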